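# Robust Pure Exploration over Polytopes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget pure exploration in misspecified linear bandits whose arms are too numerous to list and are described by a linear program. With unlimited computation, misspecification $\gamma$ costs about $d^{1/2}\gamma$ in reward, while known polynomial-time methods pay about $d\gamma$. We show that the polynomial-time cost is $d^{3/4}\gamma$, up to logarithmic factors. We give an algorithm that attains this cost on every polytope without knowing the noise or the misspecification. Under the exponential time hypothesis, we prove that no efficient algorithm with a budget polynomial in $d$ does better. In the same sense, the best efficiently attainable error exponent is $T\epsilon^2/d^{3/2}$. Both results come from determining the approximability of the longest vector in a projected polytope. The optimal ratio is about $d^{1/4}$, far below the $\sqrt{d/\log d}$ barrier for methods that treat the linear program as a black box.

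## 1. Introduction

Many decisions that must be tested before deployment are combinatorial. An advertiser compares assignments of ads to slots, and a network operator compares routings of traffic. The candidates are exponentially many, but a short linear program describes them, and a few features roughly predict their rewards. A useful exploration procedure must therefore use few trials, tolerate errors in the model, and avoid enumerating the candidates.

We model this as a *misspecified linear bandit*. The arms are points of a polytope in $\mathbb R^d$, and each mean reward is within $\gamma_{\max}$ of an unknown linear function. After $T$ noisy trials we must name a nearly optimal arm.

Alieva, Cutkosky and Das (2021) gave an algorithm for this problem that needs no knowledge of the noise level $\sigma$ or of $\gamma_{\max}$, and that resolves reward gaps of order $\sqrt d\,\gamma_{\max}$. The factor $\sqrt d$ is necessary up to logarithms (Du et al., 2020; Lattimore et al., 2020). Their running time is polynomial in the number of arms, and they treat infinite sets by an exponentially large cover. They ask whether structure in the arm set can reduce this computation.

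We answer the question for arm sets described by linear programs. Our algorithm runs in polynomial time. With probability about $1-e^{-u}$, it returns an arm whose suboptimality is of order at most

$$
d^{3/4}\gamma_{\max}+\sigma\sqrt{\frac{d^2+d^{3/2}u}{T}}, \tag{1}
$$

up to logarithms of the size of the program. We prove that the exponents $3/4$ and $3/2$ are optimal under the exponential time hypothesis. Ignoring logarithms and taking $\sigma=1$, the picture is as follows.

| Method | Cost of misspecification | Error exponent at accuracy $\epsilon$ |
|---|---|---|
| Unlimited computation | $d^{1/2}\gamma_{\max}$ | $T\epsilon^2/d$ |
| Barycentric spanners | $d\,\gamma_{\max}$ | $T\epsilon^2/d^2$ |
| Best possible in polynomial time (this paper) | $d^{3/4}\gamma_{\max}$ | $T\epsilon^2/d^{3/2}$ |

The strongest statistical guarantees for pure exploration rest on experimental design (Katz-Samuels et al., 2020; Yang & Tan, 2022; Maiti et al., 2026). A design with prediction variance at most $d$ always exists (Kiefer & Wolfowitz, 1960), but the usual way to find it maximizes a convex quadratic over the arms. Efficient algorithms for large arm sets therefore use a design on a small subset (Du et al., 2021) or a barycentric spanner, whose variance is $O(d^2)$ (Awerbuch & Kleinberg, 2008; Zhu et al., 2022). Hardness results are known for implementing optimistic algorithms (Zhang et al., 2025) and for specially constructed reward classes (Brukhim et al., 2025). Our lower bound concerns linear models and applies to every efficient learner.

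A closely related problem is to find the longest vector in a convex body. Given only an optimization oracle, the best polynomial-time ratio is $\Theta(\sqrt{d/\log d})$ (Brieden et al., 2001). To our knowledge, no better power of $d$ was known for general explicit linear programs. Intersections of symmetric slabs are much easier (Nemirovski et al., 1999), and the known hardness factors were subpolynomial (Bellare & Rogaway, 1995; Brieden, 2002). For programs with $m$ variables we obtain the ratio $O((d\log m)^{1/4})$, and we show that the exponent $1/4$ is optimal.

The algorithm uses *dual* solutions. For sparse PCA and matrix norms, it is known to help to try the columns or rows of the input as test directions (Chan et al., 2016; Guth et al., 2023). A general linear program does not come with suitable directions. We construct them by averaging random objectives, weighted by their reduced costs.

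Section 2 fixes the setting. Section 3 gives the algorithm, and Section 4 analyzes its main subroutine. Section 5 proves the lower bound. Section 6 treats some arm sets that have no short linear program, and Section 7 concludes.

## 2. Problem Statement

The learner receives a budget $T$ and rational data $(A,B,b)$ describing

$$
K=\{Az:\ z\in\mathbb R^m,\ z\ge0,\ Bz=b\}\subset\mathbb R^d .
$$

Every linear description, with or without auxiliary variables, can be put in this form. We assume that $K$ is bounded and spans $\mathbb R^d$. The arm set $\mathcal A$ is either the set of vertices of $K$ or all of $K$. Our results hold in both cases.

Arm $x$ has mean reward $y(x)=\langle\theta,x\rangle+\gamma(x)$, where $|\gamma(x)|\le\gamma_{\max}$. A pull returns $y(x)$ plus independent, mean-zero, $\sigma$-subgaussian noise. The learner knows none of $\theta$, $\gamma_{\max}$ and $\sigma$. It makes at most $T$ pulls and returns an arm $\hat x$, whose *error* is $\sup_{x\in\mathcal A}y(x)-y(\hat x)$.

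Let $n$ be the number of vertices of $K$, and define

$$
\ell=\min\{d,\ln(2n)\},\qquad \kappa=\sqrt{\ell\,\ln(em)} .
$$

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_M^2=x^\top Mx$. The letter $C$ denotes absolute constants that may change from line to line. Numbered constants are fixed. A *design* is a finitely supported distribution $\pi$ on arms, with matrix $V=\sum_x\pi(x)xx^\top$.

Let $\mathrm{Best}(c)$ be a vertex of $K$ maximizing $|\langle c,x\rangle|$. It can be found with $O(d)$ linear programs, by optimizing $\pm c$ and breaking ties lexicographically. A learner is *efficient* if it runs in time polynomial in $T$ and the length of its input.

## 3. Algorithm

The algorithm builds a design before pulling any arm. Call $x$ *long* for the current design if $\|x\|_{V^{-1}}^2>2d$, and *short* otherwise. Whenever we find a long arm, we move some weight onto it. This outer loop and its initialization are classical (Khachiyan, 1996; Kumar & Yıldırım, 2005). The new ingredient is `LongArm`, which searches for long arms.

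**Algorithm 1** `PolytopeExploration`$(A,B,b,T)$

1. For $i=1,\dots,d$, choose $c_i\ne0$ orthogonal to $x_1,\dots,x_{i-1}$ and set $x_i=\mathrm{Best}(c_i)$. Let $\pi$ be uniform on $x_1,\dots,x_d$.
2. Repeat the following trial until $8T$ consecutive trials make no update.
   - Run `LongArm`$(V^{-1/2}A,B,b)$ and multiply its output by $V^{1/2}$ to obtain an arm.
   - Draw $g\sim N(0,I_d)$ and compute a second arm, $\mathrm{Best}(V^{-1/2}g)$.
   - If one of these arms, say $x$, is long, set $\pi\leftarrow\frac{2d}{2d+1}\pi+\frac1{2d+1}\mathbf 1_x$ and recompute $V$.
3. Pull each arm $x$ in the support of $\pi$ exactly $\lceil T\pi(x)/2\rceil$ times.
4. Compute the least squares estimate $\hat\theta$. Return a vertex maximizing $\langle\hat\theta,x\rangle$.

**Algorithm 2** `LongArm`$(A,B,b)$

Here $\mathrm{Best}$ refers to the polytope given as input.

1. Set $s=C_1(m+1)d$, for a large absolute integer $C_1$. Draw $g_1,\dots,g_s$ independently and uniformly from $\{\pm1\}^d$.
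2. For each $j$, find an optimal solution $\nu_j$ of $\min\{b^\top\nu: B^\top\nu\ge A^\top g_j\}$. Record its value $h_j=b^\top\nu_j$ and its reduced costs $\lambda_j=B^\top\nu_j-A^\top g_j\in\mathbb R^m_{\ge0}$.
3. Set $v_0=\frac1s\sum_jh_jg_j$, and set $v_i=\frac1s\sum_j\lambda_{j,i}\,g_j$ for $i=1,\dots,m$.
4. Return the vector of largest norm among all $\mathrm{Best}(g_j)$ and $\mathrm{Best}(v_i)$.

Algorithm 2 uses only rational arithmetic. We state Algorithm 1 with exact Gaussians and square roots for readability. Rounding $g$ to small constant Euclidean error, and replacing $V^{-1/2}$ by a rational constant-factor approximation, affects only the constants below.

**Theorem 1.** *Let $T\ge12d\ln(ed)$. Then `PolytopeExploration` is efficient and makes at most $T$ pulls. For every $u>0$, with probability at least $1-2e^{-u}-e^{-T}$, its error is at most*

$$
C\left(\gamma_{\max}\sqrt{d\kappa}+\sigma\sqrt{\frac{d\ell}{T}}+\sigma\sqrt{\frac{d\kappa u}{T}}\right).
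$$

Since $\ell\le d$, this gives (1). The middle term does not involve $\kappa$, and has the same order as the usual bound for an exact optimal design.

To compare with Alieva et al. (2021), suppose that $\mathcal A$ is finite and the best arm leads by $\Delta$. If $\Delta\ge C\gamma_{\max}\sqrt{d\kappa}$ and $T\ge C\sigma^2d\ell/\Delta^2$, we can make each term smaller than $\Delta/3$. The algorithm then misses the best arm with probability at most

$$
2\exp\left(-\frac{T\Delta^2}{C\sigma^2d\kappa}\right)+e^{-T}.
$$

In its worst case, their exponent has $d\log n$ where ours has $d\kappa\le d\sqrt{\ln(2n)\ln(em)}$. Their algorithm tolerates more misspecification, but it enumerates the arms. Section 5 shows that efficient algorithms must lose some tolerance.

The proof of Theorem 1 rests on the following guarantee, which we prove in Section 4.

**Theorem 2.** *There is an absolute constant $C_0$ such that `LongArm` runs in polynomial time and, with probability at least $1/2$, returns a vertex $x$ of $K$ with*

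$$
\|x\|^2\ge\frac{1}{C_0\kappa}\max_{x'\in K}\|x'\|^2 .
$$

We first bound the number of updates.

**Lemma 3.** *Step 2 of Algorithm 1 makes at most $6d\ln d$ updates.*

*Proof.* Since $K$ spans $\mathbb R^d$, each $\langle c_i,x_i\rangle$ is nonzero. Let $Q$ have rows $c_i^\top/\langle c_i,x_i\rangle$. The matrix $Q[x_1,\dots,x_d]$ is triangular with unit diagonal, so initially $\det(QVQ^\top)=d^{-d}$.

By the definition of $\mathrm{Best}$, we have $\|Qx\|_\infty\le1$ on $K$. Hadamard's inequality therefore gives $\det(QVQ^\top)\le1$ for every design. Each update multiplies the determinant by

$$
\left(1+\frac1{2d}\right)^{-d}\left(1+\frac{\|x\|^2_{V^{-1}}}{2d}\right)\ge2e^{-1/2}>e^{1/6}. \qquad\square
$$

For a design with matrix $V$, put

$$
R_V=\max_{x\in K}\|x\|_{V^{-1}},\qquad F_V(g)=\max_{x\in K}|\langle g,V^{-1/2}x\rangle| .
$$

**Lemma 4.** *With probability at least $1-e^{-T}$, the final design satisfies $R_V^2\le2C_0d\kappa$ and $\mathbb E F_V(g)\le20\sqrt{d\ell}$, where $g\sim N(0,I_d)$.*

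*Proof.* Call a design *good* if both of the following hold:

- (a) $R_V^2\le2C_0d\kappa$.
- (b) The arm $\mathrm{Best}(V^{-1/2}g)$ is long with probability at most $1/4$.

If a design is not good, each trial updates it with probability at least $1/4$. When (a) fails, this follows from Theorem 2 applied to $V^{-1/2}K$. By Lemma 3, at most $T$ designs are visited. The probability of stopping at one that is not good is thus at most $T(3/4)^{8T}\le e^{-T}$.

It remains to deduce the bound on $\mathbb EF_V$ from (b). Let $F'$ be the same maximum as $F_V$, taken over short vertices only. Cauchy–Schwarz and the Gaussian maximal inequality give

$$
\mathbb EF'\le\sqrt{2d}\,\min\{\sqrt d,\sqrt{2\ln(2n)}\}\le2\sqrt{d\ell}.
$$

By (b), $F_V=F'$ with probability at least $3/4$. Markov's inequality then shows that $F_V$ has a median of at most $8\sqrt{d\ell}$.

Also $F_V\ge R_V|Z|$ for a standard normal $Z$, and the median of $|Z|$ exceeds $2/3$. Hence $R_V\le12\sqrt{d\ell}$. Finally, $F_V$ is $R_V$-Lipschitz, so its standard deviation is at most $R_V$ by the Gaussian Poincaré inequality. A mean and a median differ by at most one standard deviation, which gives the claim. $\square$

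We use Talagrand's comparison inequality (Vershynin, 2018, Section 8.6) in the following form. Let $(X_w)$ be indexed by $D\cup\{0\}\subset\mathbb R^d$, with $X_0=0$ and with each $X_w-X_{w'}$ being $\rho\|w-w'\|$-subgaussian. Then with probability at least $1-2e^{-u}$,

$$
\sup_{w\in D}|X_w|\le C\rho\Big(\mathbb E\sup_{w\in D}|\langle g,w\rangle|+\sqrt u\,\sup_{w\in D}\|w\|\Big).
$$

*Proof of Theorem 1.* By Lemma 3, the number of trials is polynomial, and the design has at most $d+6d\ln d\le T/2$ support points. So there are at most $T$ pulls.

Condition on a design satisfying Lemma 4. Let $x^{(j)}$ be the pulled arms and $\zeta_j$ the noise terms. Then $\Lambda=\sum_jx^{(j)}x^{(j)\top}\succeq TV/2$, and for $x\in K$,

$$
\langle x,\hat\theta-\theta\rangle=\sum_j\langle x,\Lambda^{-1}x^{(j)}\rangle\,\gamma(x^{(j)})+\sum_j\langle x,\Lambda^{-1}x^{(j)}\rangle\,\zeta_j .
$$

The coefficients satisfy $\sum_j\langle x,\Lambda^{-1}x^{(j)}\rangle^2=\|x\|_{\Lambda^{-1}}^2\le2\|x\|_{V^{-1}}^2/T$. By Cauchy–Schwarz, the first sum is at most $\sqrt2\,\gamma_{\max}R_V$ in absolute value.

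The second sum, indexed by $w=V^{-1/2}x$, satisfies the hypothesis of Talagrand's inequality with $\rho=\sigma\sqrt{2/T}$. With probability at least $1-2e^{-u}$, its absolute value is at most $C\sigma(\mathbb EF_V+\sqrt u\,R_V)/\sqrt T$ throughout $K$.

The error is at most $2\gamma_{\max}+2\max_{x\in K}|\langle x,\hat\theta-\theta\rangle|$. Substituting the bounds of Lemma 4 completes the proof. $\square$

## 4. Analysis of `LongArm`

We need two standard facts about a $k\times d$ matrix $G$ with independent, mean-zero, 1-subgaussian entries (Vershynin, 2018, Theorems 4.4.5 and 4.6.1):

- With probability at least $1-2e^{-u}$, we have $\|G\|^2\le C(k+d+u)$.
- If the entries are uniform signs and $k\ge Cd$, then $G^\top G\succeq kI/2$ with probability at least $0.9$.

The first fact has a familiar uniform version, which we use again in Section 5.

**Lemma 5.** *Let $G$ be an $s\times d$ matrix with independent, mean-zero, 1-subgaussian entries. With probability at least $1-e^{-u}$, every nonempty set $I$ of rows satisfies*

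$$
\|G_I\|^2\le C\big(d+u+|I|\ln(es/|I|)\big).
$$

*Proof.* For sets of size $k$, apply the first fact with $u+k\ln(es/k)+2k$ in place of $u$. There are at most $(es/k)^k$ such sets. The total failure probability is at most $2e^{-u}\sum_{k\ge1}e^{-2k}\le e^{-u}$. $\square$

The idea behind Theorem 2 is that duality expresses every point of $K$, up to a well-conditioned linear map, as a combination of $v_0,\dots,v_m$. Because reduced costs are nonnegative, the terms of this combination have small total length. A point of large norm must therefore correlate well with some $v_i$.

*Proof of Theorem 2.* The algorithm solves polynomially many linear programs of polynomial size, which gives the running time.

Let $x=Az$ be a point of $K$ of largest norm $R$, where $z\ge0$ and $Bz=b$. Fix $r=R/\sqrt{C_0\kappa}$, and define

$$
H(g)=\max\{|\langle g,x'\rangle|:\ x'\text{ is a vertex of }K,\ \|x'\|\le r\}.
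$$

If there is no such vertex, there is nothing to prove.

*Three events.* Put $\Sigma=\frac1s\sum_jg_jg_j^\top$. Each of the following holds with probability at least $0.9$:

- (E1) $\Sigma\succeq I/2$.
- (E2) $\frac1s\sum_jH(g_j)^2\le Cr^2\ell$.
- (E3) For all unit vectors $w_0,\dots,w_m$, we have $\frac1s\sum_j\max_i\langle g_j,w_i\rangle^2\le C\ln(em)$.

Event (E1) is the second standard fact. For (E2), we always have $H(g_j)^2\le r^2d$. Moreover $H(g_j)^2$ is a maximum of at most $n$ squares of $r$-subgaussian variables, so its mean is at most $Cr^2\ln(2n)$. Markov's inequality gives (E2).

For (E3), let $G$ have rows $g_j^\top$ and assume the event of Lemma 5 with $u=3$. Given $w_0,\dots,w_m$, partition the rows into sets $I_0,\dots,I_m$ according to which $i$ attains the maximum. Summing over nonempty parts,

$$
\frac1s\sum_j\max_i\langle g_j,w_i\rangle^2\le\frac1s\sum_i\|G_{I_i}\|^2\le C\,\frac{(m+1)(d+3)}s+C\sum_i\frac{|I_i|}s\ln\frac{es}{|I_i|}.
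$$

The first term is bounded by a constant. The last sum is one plus the entropy of a distribution on $m+1$ points. This proves (E3). The bound is uniform, so the $w_i$ may depend on the $g_j$.

Assume that all three events hold. Suppose, for a contradiction, that every vector examined in step 4 has norm at most $r$. By the definition of $\mathrm{Best}$,

$$
\max_{x'\in K}|\langle g_j,x'\rangle|=H(g_j)\quad\text{for all }j,\qquad |\langle v_i,x\rangle|\le r\|v_i\|\quad\text{for all }i. \tag{2}
$$

*Decomposing $x$.* By strong duality, $h_j=\max_{x'\in K}\langle g_j,x'\rangle$. Since $Bz=b$,

$$
\sum_{i=1}^mz_i\lambda_{j,i}=h_j-\langle g_j,x\rangle . \tag{3}
$$

This is the nonnegative factorization of slacks used by Yannakakis (1991). Multiplying (3) by $g_j/s$ and summing over $j$ gives

$$
\Sigma x=v_0-\sum_{i=1}^mz_iv_i .
$$

Take the inner product with $x$ and apply (E1) and (2):

$$
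\frac{R^2}2\le rW,\qquad\text{where }W=\|v_0\|+\sum_{i=1}^mz_i\|v_i\| . \tag{4}
$$

*Bounding $W$.* Choose unit vectors $w_i$ with $\langle v_i,w_i\rangle=\|v_i\|$, and put $Z_j=\max_i|\langle g_j,w_i\rangle|$. Using $z_i\lambda_{j,i}\ge0$, then (3), then (2), we obtain

$$
\begin{aligned}
W&=\frac1s\sum_j\Big(h_j\langle g_j,w_0\rangle+\sum_{i=1}^mz_i\lambda_{j,i}\langle g_j,w_i\rangle\Big)\\
&\le\frac1s\sum_j\big(|h_j|+h_j-\langle g_j,x\rangle\big)Z_j\ \le\ \frac3s\sum_jH(g_j)Z_j .
\end{aligned}
$$

Cauchy–Schwarz with (E2) and (E3) gives $W\le Cr\kappa$. By (4), $R^2\le Cr^2\kappa=(C/C_0)R^2$, where $C$ does not depend on $C_0$. This is a contradiction once $C_0>C$. Hence the output has norm greater than $r$ with probability at least $0.7$. $\square$

Applied to $K-K$, Theorem 2 also approximates the Euclidean diameter of $K$ within a factor $O((d\ln(em))^{1/4})$.

## 5. Lower Bound

We now show that both occurrences of $\kappa$ in Theorem 1 are needed in the worst case. We assume the randomized exponential time hypothesis (ETH): for some $\eta>0$, no bounded-error randomized algorithm decides 3SAT on $v$ variables in time $2^{\eta v}$.

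**Theorem 6.** *Assume ETH. Fix an integer $a\ge1$ and any efficient learner, possibly adaptive and randomized, with budget $T=d^a$. For infinitely many $d$, there is a polytope $K\subset\mathbb R^d$, described with $m\le d^{\ln d}$ variables, for which both of the following hold.*

1. *For every $\gamma_{\max}>0$, there is a noiseless instance on which, with probability at least $1/3$, the error is at least $\gamma_{\max}\,d^{3/4}/\ln^2d$.*
2. *For every $\epsilon>0$, there is an exactly linear instance with $N(0,1)$ noise on which the error exceeds $\epsilon$ with probability at least $\frac14\exp(-T\epsilon^2\ln^3d\,/\,d^{3/2})$.*

On these polytopes $\kappa=O(\sqrt d\ln d)$, so Theorems 1 and 6 agree up to powers of $\ln d$. With unlimited computation, one can replace `LongArm` by an exact search and obtain Theorem 1 with $\kappa=1$. The loss is therefore purely computational.

We use a standard consequence of ETH, the sparsification lemma (Impagliazzo et al., 2001) and quasilinear PCPs (Dinur, 2007). Call a 3CNF formula with $N$ clauses *$\delta$-unsatisfiable* if every assignment violates at least $\delta N$ clauses. Then there is a constant $\delta>0$ such that:

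> $(\ast)$ No bounded-error randomized algorithm running in time $\exp(N^{0.9})$ distinguishes satisfiable formulas from $\delta$-unsatisfiable ones.

Our construction combines local distributions in the style of Sherali and Adams (1990) with the birthday repetition idea of Aaronson et al. (2014), which Manurangsi (2017) used for densest subgraphs. We then hide the reward among nearly orthogonal directions, as in Du et al. (2020) and Lattimore et al. (2020).

Fix a formula with $N$ clauses, where $N$ is large in terms of $a$ and $\delta$. Set

$$
k=\lceil N^{4/5}\rceil,\qquad L=2^{\lceil\sqrt N\rceil},\qquad d=L^2,\qquad p=3d(T+1).
$$

Note that $N\le\ln^2d$.

For a set $S$ of clauses, let $\Omega_S$ be the set of assignments to the variables of $S$ that satisfy every clause in $S$. A *local family* $\mu$ consists of a distribution $\mu_S$ on $\Omega_S$ for each $|S|\le k+1$, such that $\mu_S$ restricts to $\mu_{S'}$ whenever $S'\subseteq S$.

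Draw sets $U_1,\dots,U_L$ independently, each by sampling $k$ clauses uniformly with replacement. Concatenate the corresponding probability vectors:

$$
\Phi(\mu)=(\mu_{U_1},\dots,\mu_{U_L})\in\mathbb R^M,\qquad M\le L\,8^k .
$$

We always have $\|\Phi(\mu)\|_1=L$. A satisfying assignment gives a local family of point masses, for which $\|\Phi(\mu)\|^2=L$. The next lemma shows that the norm is far smaller for unsatisfiable formulas.

**Lemma 7.** *Suppose that the formula is $\delta$-unsatisfiable. With probability at least $1-2^{-N}$ over the sets $U_j$, every local family satisfies $\|\Phi(\mu)\|^2\le2N$.*

*Proof.* Fix a set $D$ of at least $\delta k/4$ clauses. Each $U_j$ misses $D$ with probability at most $\exp(-\delta k^2/(4N))\le1/(4L)$. So the probability that at least $N$ of the sets miss $D$ is at most $L^N(4L)^{-N}=4^{-N}$. By a union bound, with probability at least $1-2^{-N}$, every such $D$ is missed by fewer than $N$ of the sets. Assume this event, and fix a local family $\mu$.

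Draw clauses $i_1,\dots,i_k$ independently and uniformly, and put $S_t=\{i_1,\dots,i_t\}$. Then draw $\omega,\omega'$ independently from $\mu_{S_k}$. Let $D\subseteq S_k$ be the set of clauses containing a variable on which $\omega$ and $\omega'$ differ. We claim that

$$
\mathbb P[\,|D|<\delta k/4\,]\le e^{-\delta k/16}. \tag{5}
$$

For $t<k$, condition on $i_1,\dots,i_t$ and on the restrictions of $\omega,\omega'$ to the variables of $S_t$. By consistency, the law of these restrictions does not depend on the later clauses. Hence $i_{t+1}$ is still uniform.

Consider a variable of a clause $i$, and its marginal under $\mu_{S_t\cup\{i\}}$ conditioned on the restriction of $\omega$. If the variable also occurs in clause $i'$, it has the same conditional marginal there, since both are computed from $\mu_{S_t\cup\{i,i'\}}$. Give every variable a most likely value under this marginal.

The resulting assignment violates at least $\delta N$ clauses. None of them is in $S_t$, because the assignment agrees with $\omega$ on the variables of $S_t$. If clause $i$ is violated, each assignment in $\Omega_{\{i\}}$ gives some variable a value of conditional probability at most $1/2$. So each has conditional probability at most $1/2$. Given $i_{t+1}=i$, the assignments $\omega$ and $\omega'$ remain independent, and therefore differ on clause $i$ with probability at least $1/2$.

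Each step thus adds a new clause to $D$ with conditional probability at least $\delta/2$. So $|D|$ dominates a $\mathrm{Binomial}(k,\delta/2)$ variable, and Chernoff's bound gives (5).

Finally, $\|\mu_U\|^2$ is the probability that two independent samples from $\mu_U$ coincide. This probability can only increase under restriction. For every value of $S_k$,

$$
\|\mu_{U_j}\|^2\le\|\mu_{U_j\cap S_k}\|^2=\mathbb P[\,U_j\cap D=\emptyset\mid S_k\,].
$$

Summing over $j$ and averaging over $S_k$ gives

$$
\|\Phi(\mu)\|^2\le\mathbb E\,\#\{j:U_j\cap D=\emptyset\}\le N+Le^{-\delta k/16}\le2N. \qquad\square
$$

Next we map $p$ copies of this construction into $\mathbb R^d$. Draw independent uniform sign matrices $G_1,\dots,G_p\in\{\pm1\}^{d\times M}$, and define

$$
K=\operatorname{conv}\Big(\{G_\alpha\Phi(\mu):\ \alpha\le p,\ \mu\text{ a local family}\}\cup\{e_1,\dots,e_d\}\Big).
$$

The unit vectors ensure that $K$ spans $\mathbb R^d$.

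To describe $K$ by a linear program, use nonnegative variables $\mu^\alpha_S(\omega)$, subject to the homogeneous consistency equations for each $\alpha$. Add one nonnegative weight for each $e_i$. Require these weights and the total masses $\mu^\alpha_\emptyset$ to sum to one. This program has size $\exp(O(N^{4/5}\ln N))$, so $m\le e^N\le d^{\ln d}$.

**Lemma 8.** *There are absolute constants $C_2,C_3$ such that, with $r=C_2\sqrt{Nd}$, the following hold with probability $1-o(1)$.*

1. *If the formula is $\delta$-unsatisfiable, every point of $K$ has norm at most $r$.*
2. *If the formula is satisfiable, $K$ contains points $\sqrt L\,\xi_1,\dots,\sqrt L\,\xi_p$ with $\|\xi_\alpha\|^2\ge d/2$ such that, for all $x\in\mathbb R^d$,*

$$
\frac1p\sum_\alpha\langle\xi_\alpha,x\rangle^2\le C_3\|x\|^2,\qquad \#\{\alpha:\langle\xi_\alpha,x\rangle^2>C_3\ln(ep)\|x\|^2\}<d. \tag{6}
$$

*Proof.* For part 1, put $q=\lfloor d/N\rfloor$ and note that $\ln(eM)\le N$. Apply Lemma 5 with $u=d$ to each $G_\alpha^\top$. With probability at least $1-pe^{-d}$, every set of at most $q$ columns of every $G_\alpha$ has operator norm at most $C\sqrt d$.

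Sort the coordinates of $\phi=\Phi(\mu)$ in decreasing order, and cut them into blocks of size $q$. Each block after the first has Euclidean norm at most $q^{-1/2}$ times the $\ell_1$ norm of the preceding block. By Lemma 7 and $d=L^2$,

$$
\|G_\alpha\phi\|\le C\sqrt d\,\big(\|\phi\|+L/\sqrt q\big)\le C_2\sqrt{Nd}.
$$

The bound extends to $K$ by convexity.

For part 2, let $\phi^*$ be the image under $\Phi$ of a satisfying assignment. It is a $0/1$ vector with $L$ ones. Put $\xi_\alpha=G_\alpha\phi^*/\sqrt L$. The entries of these vectors are independent and 1-subgaussian, with mean zero and variance one. By Bernstein's inequality, all $\|\xi_\alpha\|^2\ge d/2$ except with probability $pe^{-\Omega(d)}$.

Apply Lemma 5 with $u=d$ to the matrix with rows $\xi_\alpha^\top$. Taking all $p\ge d$ rows gives the first bound in (6). Any $d$ rows have squared operator norm at most $C_3d\ln(ep)$, which gives the second. $\square$

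The largest squared norms in the two cases differ by a factor of order at least $L/N\ge\sqrt d/\ln^2d$. Together with $(\ast)$, this shows that Theorem 2 is nearly optimal.

**Corollary 9.** *Under ETH, no randomized polynomial-time algorithm approximates $\max_{x\in K}\|x\|^2$ within a factor $\sqrt d/\ln^3d$ for all large $d$, even when $m\le d^{\ln d}$.*

It remains to show that a successful learner must find a point of large norm.

*Proof of Theorem 6.* Consider two runs of the learner on $K$. In the *zero run*, every observation is $0$. In the *noise run*, the observations are independent $N(0,1)$ variables. Let $E$ be the event that every arm pulled or returned has norm at most $r$. Call $K$ *hard* if it satisfies the conclusion of part 2 of Lemma 8 and $E$ has probability at least $1/2$ in each run.

Hard polytopes exist for infinitely many $N$. Suppose otherwise. Given a formula, build $K$, simulate both runs, and accept if $E$ fails in either one. The learner reads only polynomially many bits of each observation, so the noise run can be simulated with negligible error. Satisfiable formulas are accepted with probability at least $1/2-o(1)$. By Lemma 8, $\delta$-unsatisfiable formulas are accepted with probability $o(1)$. The running time is $\exp(O(N^{4/5}\ln N))$, so a constant number of repetitions contradicts $(\ast)$.

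Fix a hard $K$ with $N$ large.

*Part 1.* Put $\beta=r\sqrt{C_3\ln(ep)}$ and $\theta_\alpha=\gamma_{\max}\xi_\alpha/\beta$. Define

$$
y_\alpha(x)=\begin{cases}0&\text{if }|\langle\theta_\alpha,x\rangle|\le\gamma_{\max},\\ \langle\theta_\alpha,x\rangle&\text{otherwise.}\end{cases}
$$

This instance has misspecification at most $\gamma_{\max}$. Since $\sqrt L\,\xi_\alpha\in K$, some vertex has linear value at least

$$
\frac{\gamma_{\max}\sqrt L\,d}{2\beta}=\Omega\left(\frac{\gamma_{\max}\,d^{3/4}}{\sqrt{N\ln(ep)}}\right).
$$

Because $N\ln(ep)=O(\ln^3d)$, this is at least $\gamma_{\max}d^{3/4}/\ln^2d$ for large $d$. It exceeds $\gamma_{\max}$, so the reward of that vertex equals its linear value.

Fix a random seed for which $E$ holds in the zero run. That run involves at most $T+1$ arms, all of norm at most $r$. By (6), $y_\alpha$ vanishes on all of them for all but $d(T+1)=p/3$ indices $\alpha$. Whenever it does, the run on $y_\alpha$ is identical to the zero run and returns an arm of reward $0$. Averaging over seeds, there is an $\alpha$ for which this happens with probability at least $\frac12\cdot\frac23=\frac13$.

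*Part 2.* Now put $\theta_\alpha=2\epsilon\,\xi_\alpha/(\sqrt L\,\|\xi_\alpha\|^2)$, with no misspecification. The best reward is at least $2\epsilon$. An arm of norm at most $r$ has reward at most $2\epsilon C_2\sqrt{2N/L}<\epsilon$. So the error exceeds $\epsilon$ on $E$.

Stop the learner just before it first pulls an arm of norm greater than $r$. This does not change the probability of $E$. Let $P_0$ and $P_\alpha$ be the laws of the stopped run under the parameters $0$ and $\theta_\alpha$. By the chain rule and (6),

$$
\frac1p\sum_\alpha\mathrm{KL}(P_0\,\|\,P_\alpha)=\frac1{2p}\sum_\alpha\mathbb E_0\sum_j\langle\theta_\alpha,x^{(j)}\rangle^2\le\frac{8C_3T\epsilon^2r^2}{Ld^2}\le\frac{CT\epsilon^2\ln^2d}{d^{3/2}} .
$$

Choose an $\alpha$ whose divergence is at most this average. By data processing,

$$
\mathrm{KL}(P_0\,\|\,P_\alpha)\ge P_0(E)\ln\frac1{P_\alpha(E)}-\ln2 .
$$

Since $P_0(E)\ge1/2$, we obtain $P_\alpha(E)\ge\frac14\exp(-2\,\mathrm{KL}(P_0\,\|\,P_\alpha))$. This is the stated bound once $\ln d\ge2C$. $\square$

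## 6. Bound Without a Linear Program

Some tractable arm sets have no short linear program, such as the matchings of a general graph (Rothvoss, 2017). Our upper bound extends to such sets when they are closed under deleting items, because the items then supply the directions $v_i$.

Let $f_1,\dots,f_m\in\mathbb R^d$ be item features. Let $\mathcal F$ be a family of subsets of $\{1,\dots,m\}$ that is closed under taking subsets, and in which a set of maximum weight can be found in polynomial time. The arms are

$$
\mathcal A=\Big\{\sum_{i\in S}f_i:\ S\in\mathcal F\Big\},
$$

which we assume span $\mathbb R^d$. Take $K=\operatorname{conv}\mathcal A$ and $n=|\mathcal A|$, and allow $\mathrm{Best}$ to return any maximizing arm. In Algorithm 1, replace the call to `LongArm` by a test of the $m$ arms $\mathrm{Best}(V^{-1}f_i)$.

**Theorem 10.** *For these arm sets, the modified algorithm satisfies Theorem 1 with $\kappa=\sqrt\ell$.*

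*Proof.* Lemma 3 is unchanged. The bound on $\mathbb EF_V$ in Lemma 4 used only condition (b), and its proof applies with arms in place of vertices. So the final design satisfies $\mathbb EF_V\le20\sqrt{d\ell}$ with probability at least $1-e^{-T}$.

Let $x=\sum_{i\in S}f_i$ be an arm. Keeping only the items of $S$ with $\langle g,V^{-1/2}f_i\rangle>0$ gives another arm. The positive part of a standard normal has mean greater than $1/3$, so

$$
\sum_{i\in S}\|f_i\|_{V^{-1}}\le3\,\mathbb EF_V .
$$

At termination, every $\mathrm{Best}(V^{-1}f_i)$ is short. Therefore

$$
\|x\|_{V^{-1}}^2=\sum_{i\in S}\langle V^{-1}f_i,x\rangle\le\sqrt{2d}\sum_{i\in S}\|f_i\|_{V^{-1}}\le Cd\sqrt\ell .
$$

The proof of Theorem 1 now applies. $\square$

## 7. Conclusion

We have determined, up to logarithmic factors and assuming ETH, the cost of polynomial time for pure exploration over a linear program when the budget is polynomial in $d$. The amplification of misspecification rises from $d^{1/2}$ to $d^{3/4}$, and the error exponent falls by a factor of $\sqrt d$. The same arguments show that $\sqrt d$ is, up to logarithms, the optimal approximation ratio for maximizing a convex quadratic form of rank $d$ over a polytope.

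Two questions remain. Our hard linear programs are larger than the budget, so the misspecification bound does not cover learners that can afford a pull for every variable of the program. We also do not know whether dual solutions give a similar improvement for arm sets described by semidefinite programs.
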